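\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,tabularx,fancybox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\ens}{\varepsilon_{\mathrm{ns}}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bO}{\mathbf O}
\newcommand{\bR}{\mathbf R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}

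\title{MuonEq Revisited: A Short Convergence Proof\\ with No Inexactness Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MuonEq (R) normalizes the rows of the momentum matrix and then orthogonalizes it. Its main guarantee, due to Chang et al., is an $\widetilde{\mathcal O}(T^{-1/4})$ stationarity bound that allows decoupled weight decay and needs no knowledge of the horizon. We give a short, self-contained proof of this theorem, under the same hypotheses and with smaller constants. The proof rests on two observations. First, every singular component of the row-normalized matrix has a nonnegative inner product with the original momentum. This handles the exact polar factor and every Newton--Schulz iterate at once. Second, the momentum schedule satisfies $(1+t^{-1/2})\beta_t=(t-1)/t$, which reduces the control of the momentum error to two one-line inductions. As by-products, the inexactness constant disappears from the finite-step guarantee, and Nesterov momentum is covered.
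\end{abstract}

\section{Introduction}
\label{sec:intro}

Muon~\cite{jordan} updates a weight matrix along an approximate polar factor of its momentum, computed by a few Newton--Schulz steps. MuonEq~\cite{muoneq} rescales the momentum before this computation, and its default variant, R, gives every nonzero row unit length. The main theorem of Chang et al.~\cite[Theorem~3.5]{muoneq} bounds the average expected gradient norm of this variant by $\mathcal O((1+\ln T)/T^{1/4})$, with explicit constants, when the polar factor is exact. Their Corollary~3.6 treats five Newton--Schulz steps (NS5), at the price of a constant $\ens$ that measures the distance to the polar factor along the trajectory. The joint proof of the two results uses seven lemmas, two of which rely on other papers.

Proofs of this kind have two parts. \textit{(i) Alignment} shows that the update correlates with the momentum. For plain Muon this can be read off the singular values of the momentum~\cite{kim,wang,peng}. Row normalization changes the singular vectors, and Chang et al.\ deal with this by estimating the diagonal of a matrix square root and then treating NS5 as a perturbation. \textit{(ii) Tracking} shows that the momentum stays near the gradient. With time-varying parameters, the usual methods are to unroll the recursion and estimate sums of products~\cite{hubler,shulgin}, or to derive a mean-square recursion and apply a lemma on numerical sequences~\cite{mokhtari,muoneq}.

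This raises the following question:
\begin{center}
\shadowbox{\begin{minipage}{0.9\textwidth}
\itshape Can the full guarantee for MuonEq (R) be proved with no analysis of the Newton--Schulz error and no auxiliary lemma on sequences?
\end{minipage}}
\end{center}

It can. For alignment, we compare the update with the \emph{input} of the orthogonalization. That input is plainly aligned with the momentum, and a sign computation shows that raising its singular values can only improve the alignment. For tracking, we keep noise and drift apart. A difference of squares in the schedule then makes the natural bound on each of them pass from one step to the next.

The paper makes three contributions. \textit{(i)} Propositions~\ref{prop:align} and~\ref{prop:track} establish alignment and tracking in a few lines each. \textit{(ii)} Theorem~\ref{thm:main} combines them into one bound, from which Corollary~\ref{cor:source} recovers both results of Chang et al.\ with their stated constants. \textit{(iii)} The bound holds unchanged for any number of Newton--Schulz steps, and it extends to Nesterov momentum. Appendices~\ref{app:align}--\ref{app:main} contain the entire proof. Its only tools are the singular value decomposition, the Cauchy--Schwarz inequality and the descent lemma.

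\section{Method}
\label{sec:method}

\textbf{Notation and setup.} We minimize $f(\bX)=\E_\xi[f(\bX;\xi)]$ over $\bX\in\mathbb R^{m\times n}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the Euclidean or spectral norm. The starting point and the hyperparameters are deterministic, and the samples $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$. The schedules are those of~\cite{muoneq}:
\begin{equation}
\label{eq:schedule}
\eta_t=t^{-3/4},\qquad h_t=t^{-1/2},\qquad \beta_t=1-h_t.
\end{equation}

\textbf{Row normalization and orthogonalization.} Let $\operatorname{Row}(\bM)$ be obtained by dividing each nonzero row of $\bM$ by its Euclidean norm; zero rows stay zero. This is the R map of~\cite{muoneq} with stability term $\varepsilon=0$. For an integer $K\ge0$, set $\NS_K(\bR):=\bY_K$, where
\begin{equation}
\label{eq:ns}
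\bY_0=\frac{\bR}{\max\{1,\|\bR\|_F\}},\qquad
\bY_{k+1}=\Bigl(\tfrac{15}{8}\mathbf I-\tfrac54\bY_k\bY_k^\top+\tfrac38(\bY_k\bY_k^\top)^2\Bigr)\bY_k.
\end{equation}
The case $K=5$ is the map NS5 of~\cite[Corollary~3.6]{muoneq}. For a compact SVD $\bR=\sum_i s_i\bu_i\bv_i^\top$, the polar factor is $\Orth(\bR):=\sum_i\bu_i\bv_i^\top$, an empty sum being zero. We write $\NS_\infty:=\Orth$, so that Algorithm~\ref{alg} includes the exact-polar method.

\begin{algorithm}[ht]
\caption{MuonEq (R) of Chang et al.~\cite{muoneq}, without Nesterov momentum}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bX_1$, scale $a>0$, weight decay $\lambda_t\ge0$, depth $K\in\{0,1,\ldots,\infty\}$. Set $\bM_0=\mathbf 0$.
\FOR{$t=1,2,\ldots$}
\STATE $\bG_t=\nabla f(\bX_t;\xi_t)$
\STATE $\bM_t=\beta_t\bM_{t-1}+h_t\bG_t$
\STATE $\bO_t=\NS_K(\operatorname{Row}(\bM_t))$
\STATE $\bX_{t+1}=(1-\lambda_t\eta_t)\bX_t-a\eta_t\bO_t$
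\ENDFOR
\end{algorithmic}
\end{algorithm}

Chang et al.\ take $m\ge n$ and $a=0.2\sqrt{\max\{m,n\}}$. Neither restriction is needed below.

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:align} concerns a single update and involves no probability. Section~\ref{sec:track} concerns the momentum and uses only the lengths of the steps. Section~\ref{sec:conv} puts the two together.

\subsection{Why orthogonalization can only improve alignment}
\label{sec:align}

If $\bR=\operatorname{Row}(\bM)$, then $\bM=\bD\bR$ for a nonnegative diagonal matrix $\bD$. The singular vectors $\bu_i,\bv_i$ of $\bR$ are generally not those of $\bM$, yet $\bu_i^\top\bM\bv_i=s_i\bu_i^\top\bD\bu_i$ is still nonnegative. This sign gives the following bound.

\begin{proposition}
\label{prop:align}
For every $\bM\in\mathbb R^{m\times n}$ and $K\in\{0,1,\ldots,\infty\}$, the matrix $\bO=\NS_K(\operatorname{Row}(\bM))$ satisfies
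\[
\langle\bM,\bO\rangle\ge\frac{\|\bM\|_F}{\sqrt m},\qquad \|\bO\|_F\le\sqrt n.
\]
The proof is in Appendix~\ref{app:align}.
\end{proposition}

\subsection{Momentum tracking from a difference of squares}
\label{sec:track}

From here on we work under the three assumptions of~\cite{muoneq}.

\begin{assumption}
\label{ass:lower}
For some real number $f^\star$, we have $f\ge f^\star$ everywhere.
\end{assumption}

\begin{assumption}
\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz in the Frobenius norm, where $L>0$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
At every $\bX$, the error $\nabla f(\bX;\xi)-\nabla f(\bX)$ has mean zero and expected squared Frobenius norm at most $\sigma^2$.
\end{assumption}

The identity $(1+h_t)\beta_t=1-h_t^2=(t-1)/t$ lets one factor of $\beta_t$ convert a power of $t-1$ into the same power of $t$, with a factor $1+h_t$ to spare. That spare factor is exactly what one more step of drift costs.

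\begin{proposition}
\label{prop:track}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold. Suppose that the iterates satisfy $\|\bX_{t+1}-\bX_t\|_F\le d\eta_t$ for a constant $d$ and all $t$. Then, for all $t\ge1$,
\[
\E\|\bM_t-\nabla f(\bX_t)\|_F\le(\sigma+Ld)\,t^{-1/4}.
\]
The proof is in Appendix~\ref{app:track}.
\end{proposition}

\subsection{Convergence of the exact-polar and finite-step variants}
\label{sec:conv}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:lower}--\ref{ass:noise} hold. Run Algorithm~\ref{alg} with the schedules~\eqref{eq:schedule}, any depth $K\in\{0,1,\ldots,\infty\}$, and
\begin{equation}
\label{eq:wd}
0\le\rho<\frac a{\sqrt m},\qquad
0\le\lambda_t\le\frac{\rho\,t^{-1/4}}{\|\bX_1\|_F+4a\sqrt n}.
\end{equation}
Put $c:=1/\sqrt m+\sqrt n$ and $d:=a\sqrt n+\rho$. Then, for all $T\ge1$,
\begin{equation}
\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bX_t)\|_F
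\le\frac{f(\bX_1)-f^\star+ac(\sigma+Ld)(1+\ln T)+\frac32Ld^2}{(a/\sqrt m-\rho)\,T^{1/4}}.
\end{equation}
\end{theorem}

\begin{corollary}[Theorem~3.5 and Corollary~3.6 of~\cite{muoneq}]
\label{cor:source}
In the setting of Theorem~\ref{thm:main}, let $\delta\in[0,1)$ and replace~\eqref{eq:wd} by
\[
0\le\rho<\frac{a(1-\delta)}{\sqrt m},\qquad
0\le\lambda_t\le\frac{\rho\,t^{-1/4}}{\|\bX_1\|_F+4a(1+\delta)\sqrt n}.
\]
Put $c_\delta:=(1-\delta)/\sqrt m+(1+\delta)\sqrt n$ and $d_\delta:=a(1+\delta)\sqrt n+\rho$. Then, for all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\bX_t)\|_F
\le\frac{f(\bX_1)-f^\star+C_1(1+\ln T)+C_2}{\bigl(a(1-\delta)/\sqrt m-\rho\bigr)\,T^{1/4}},
\]
where $C_1=\frac aL\bigl(2\sqrt2L^2d_\delta^2+\sigma^2\bigr)+aLc_\delta^2$ and $C_2=\frac{a\sigma^2}L+\frac32Ld_\delta^2$. Both results are proved in Appendix~\ref{app:main}.
\end{corollary}

\begin{remark}
\label{rem:source}
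The case $K=\infty$, $\delta=0$ is Theorem~3.5 of~\cite{muoneq}. Their Corollary~3.6 is the case $K=5$ with
\[
\delta=\ens:=\max_{t\le T}\|\bO_t-\Orth(\operatorname{Row}(\bM_t))\|_2,
\]
which is below $1$ by~\eqref{eq:sv}. This quantity is random. Corollary~\ref{cor:source} holds for every admissible number $\delta$, so it covers both a realized value of $\ens$ and a deterministic upper bound on it.
\end{remark}

\begin{remark}
Removing $\ens$ matters, because the NS5 error is not bounded away from $1$. For the $2\times2$ matrix with unit rows $(\cos\theta,\pm\sin\theta)$ and small $\theta>0$, the smaller singular value of $\bY_0$ is $\sin\theta$. Each step multiplies it by at most $15/8$, so the error is at least $1-(15/8)^5\sin\theta$. As $\ens\to1$, the bound of~\cite{muoneq} diverges and the permitted weight decay shrinks to zero, while \eqref{eq:wd} and~\eqref{eq:main} do not change.
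\end{remark}

\begin{remark}
\label{rem:nesterov}
The Nesterov variant computes $\bO_t$ from $\widetilde\bM_t=\beta_{t+1}\bM_t+h_{t+1}\bG_t$ in place of $\bM_t$. Chang et al.\ expect the same rate for it~\cite[Remark~3.3]{muoneq}. In fact \eqref{eq:main} holds with $2\sigma$ in place of $\sigma$, as shown at the end of Appendix~\ref{app:main}.
\end{remark}

\section{Comparison with the Original Proof}
\label{sec:compare}

Table~\ref{tab} lists the steps of the two proofs. The treatment of weight decay and the one-step descent inequality are those of Chang et al., and we reproduce them in full. The savings are in the other four steps. In particular, Proposition~\ref{prop:track} bounds the very quantity that occurs in the descent inequality, so it can be substituted directly.

\begin{table}[ht]
\centering
\small
\caption{Steps in the two proofs of the guarantee for MuonEq (R).}
\label{tab}
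\smallskip
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.26\textwidth}}
\toprule
Step & Chang et al.~\cite{muoneq} & This paper\\
\midrule
Exact alignment & Diagonal entries of a matrix square root (Lemma~H.1) & The sign in~\eqref{eq:sign}\\
\addlinespace
Newton--Schulz & Three more lemmas (H.2--H.4) and an error bound from~\cite{kim} & $s\le\phi(s)\le1$ and the same sign\\
\addlinespace
Momentum error & Mean-square recursion with a tuned Young inequality (Lemma~F.3), and a sequence lemma quoted from~\cite{chang} (Lemma~F.2) & The inductions \eqref{eq:drift} and~\eqref{eq:noise}\\
\addlinespace
Summation & Another tuned Young inequality and two telescoping sums & One telescoping sum\\
\addlinespace
Weight decay & Growth bound on $\|\bX_t\|_F$ (Lemma~H.5) & The same argument\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}

The convergence theorem for MuonEq (R) follows from one sign condition, one identity for the momentum schedule, and the descent lemma. The argument never measures the distance between the update and the polar factor. It therefore gives the exact and finite-step methods the same bound, with constants smaller than the original ones.

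\begin{thebibliography}{99}

\bibitem{jordan}
K.~Jordan, Y.~Jin, V.~Boza, J.~You, F.~Cesista, L.~Newhouse, and J.~Bernstein.
Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem{muoneq}
D.~Chang, Q.~Shi, L.~Zhang, Y.~Li, R.~Zhang, Y.~Lu, Y.~Liu, and G.~Yuan.
MuonEq: Balancing before orthogonalization with lightweight equilibration. arXiv:2603.28254, 2026.

\bibitem{kim}
G.~Y. Kim and M.~Oh.
Convergence of Muon with Newton--Schulz. In \emph{ICLR}, 2026. arXiv:2601.19156.

\bibitem{wang}
H.~Wang, Y.~Wu, M.~Liwang, X.~Yi, and Y.~Hong.
Convergence of practical Muon. arXiv:2609.33152, 2026.

\bibitem{peng}
H.~Peng, H.~Wang, and Y.~Yu.
Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.

\bibitem{hubler}
F.~H\"ubler, J.~Yang, X.~Li, and N.~He.
Parameter-agnostic optimization under relaxed smoothness. arXiv:2311.03252, 2023.

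\bibitem{shulgin}
E.~Shulgin, S.~AlRashed, F.~Orabona, and P.~Richt\'arik.
Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.

\bibitem{mokhtari}
A.~Mokhtari, H.~Hassani, and A.~Karbasi.
Stochastic conditional gradient methods: From convex minimization to submodular maximization. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{chang}
D.~Chang, Y.~Liu, and G.~Yuan.
On the convergence of Muon and beyond. arXiv:2509.15816.

\bibitem{cutkosky}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. In \emph{ICML}, 2020. arXiv:2002.03305.

\bibitem{pethick}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

\end{thebibliography}

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Related Work}
\label{app:related}

\textbf{MuonEq.} The algorithm, the theorem and the exact-polar case of Proposition~\ref{prop:align} are due to Chang et al.~\cite{muoneq}, whose proof is the only earlier one we know. The positivity in~\eqref{eq:sign} is implicit in their Lemma~H.4, where a trace inequality compares NS5 with the polar factor. We use it to compare both of them with the row-normalized input, which makes a separate estimate for the polar factor unnecessary.

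\textbf{Finite-step Newton--Schulz.} Kim and Oh~\cite{kim} analyze the iteration~\eqref{eq:ns} through its distance to the polar factor. Their Proposition~1 contains the scalar fact $s\le\phi(s)\le1$ that we reprove below. For plain Muon with horizon-dependent parameters, Wang et al.~\cite{wang} and Peng et al.~\cite{peng} avoid the approximation error by bounding the ratio of output to input singular values from below. A revised version of~\cite{chang} also obtains alignment bounds that are uniform in the number of steps. Proposition~\ref{prop:align} follows the same principle, in a setting where the update does not share the singular vectors of the momentum.

\textbf{Momentum tracking.} The scheme of descent plus tracking, including the split into noise and drift, is that of Cutkosky and Mehta~\cite{cutkosky}. H\"ubler et al.~\cite{hubler} carry it out for normalized SGD with the exponents in~\eqref{eq:schedule}, and Shulgin et al.~\cite{shulgin} do so for inexact Muon with time-varying parameters. Both unroll the recursion. Bounds valid at each iteration are also known. Mokhtari et al.~\cite{mokhtari} obtain them from a mean-square recursion and an inductive sequence lemma. Pethick et al.~\cite[Lemma~D.4]{pethick} prove a mean-square bound of order $t^{-1/2}$ for $h_t=t^{-1/2}$. Thus the rate in Proposition~\ref{prop:track} is not new. Our contribution is its direct derivation from~\eqref{eq:shift}.

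\section{Proof of Proposition~\ref{prop:align}}
\label{app:align}

\begin{proof}
Let $\bR=\operatorname{Row}(\bM)=\sum_i s_i\bu_i\bv_i^\top$ be a compact SVD. Since $\|\bR\|_F\le\sqrt m$, the $i$th singular value of $\bY_0$ in~\eqref{eq:ns} lies in $[s_i/\sqrt m,1]$. Each step keeps the singular vectors and applies $\phi(s)=(15s-10s^3+3s^5)/8$ to the singular values. As $\phi'(s)=\frac{15}8(1-s^2)^2$, the map $\phi$ is increasing and concave on $[0,1]$. It fixes $0$ and $1$, so $s\le\phi(s)\le1$ there. Hence
\begin{equation}
\label{eq:sv}
\bO=\sum_i\tilde s_i\,\bu_i\bv_i^\top\qquad\text{with}\qquad \frac{s_i}{\sqrt m}\le\tilde s_i\le1.
\end{equation}
This also holds for $K=\infty$, where $\tilde s_i=1$. There are at most $n$ terms, so $\|\bO\|_F\le\sqrt n$.

Write $\bM=\bD\bR$, where $\bD$ is the diagonal matrix of the row norms of $\bM$. Then
\begin{equation}
\label{eq:sign}
\langle\bM,\bu_i\bv_i^\top\rangle=\bu_i^\top\bD\bR\bv_i=s_i\,\bu_i^\top\bD\bu_i\ge0.
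\end{equation}
Lowering each $\tilde s_i$ to $s_i/\sqrt m$ therefore gives
\[
\langle\bM,\bO\rangle\ge\frac{\langle\bM,\bR\rangle}{\sqrt m}
=\frac1{\sqrt m}\sum_{j=1}^m\|\bM_{j,:}\|_2\ge\frac{\|\bM\|_F}{\sqrt m}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:track}}
\label{app:track}

\begin{proof}
Since $(1+h_t)\beta_t=(t-1)/t$, for $t\ge2$ and $p\le1$ we have
\begin{equation}
\label{eq:shift}
\beta_t\,(t-1)^{-p}=\frac{(t-1)^{1-p}}{t\,(1+h_t)}\le\frac{t^{-p}}{1+h_t}.
\end{equation}
Let $\bZ_t=\bG_t-\nabla f(\bX_t)$. The momentum recursion and $\beta_1=0$ give $\bM_t-\nabla f(\bX_t)=\bB_t+\bN_t$, where $\bB_1=\mathbf 0$, $\bN_1=\bZ_1$, and
\[
\bB_t=\beta_t\bigl(\bB_{t-1}+\nabla f(\bX_{t-1})-\nabla f(\bX_t)\bigr),\qquad
\bN_t=\beta_t\bN_{t-1}+h_t\bZ_t.
\]
We claim that $\|\bB_t\|_F\le Ld\,t^{-1/4}$ and $\E\|\bN_t\|_F^2\le\sigma^2h_t$. Both hold at $t=1$. If they hold at $t-1$, then
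\begin{align}
\|\bB_t\|_F&\le Ld\,\beta_t\bigl((t-1)^{-1/4}+(t-1)^{-3/4}\bigr)
\le Ld\,\frac{t^{-1/4}+t^{-3/4}}{1+h_t}=Ld\,t^{-1/4},\label{eq:drift}\\
\E\|\bN_t\|_F^2&\le\sigma^2\bigl(\beta_t^2h_{t-1}+h_t^2\bigr)
\le\sigma^2\bigl(\beta_th_t+h_t^2\bigr)=\sigma^2h_t.\label{eq:noise}
\end{align}
The first inequality in~\eqref{eq:drift} uses smoothness and the step bound. The first in~\eqref{eq:noise} uses that $\bZ_t$ has mean zero given $\xi_1,\ldots,\xi_{t-1}$, so the cross term vanishes. The second inequality in each line follows from~\eqref{eq:shift}. Finally, $\E\|\bN_t\|_F\le\sigma t^{-1/4}$ by Cauchy--Schwarz, and we add the two bounds.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:source}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:wd} we have $0\le\lambda_t\eta_t\le1$, so Proposition~\ref{prop:align} gives $\|\bX_{t+1}\|_F\le\|\bX_t\|_F+a\sqrt n\,\eta_t$. Since $\sum_{j<t}\eta_j\le4t^{1/4}$, it follows that $\|\bX_t\|_F\le(\|\bX_1\|_F+4a\sqrt n)\,t^{1/4}$. Therefore
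\[
\lambda_t\|\bX_t\|_F\le\rho,\qquad\|\bX_{t+1}-\bX_t\|_F\le d\eta_t.
\]
Let $e_t=\|\bM_t-\nabla f(\bX_t)\|_F$. By Proposition~\ref{prop:align},
\[
\langle\nabla f(\bX_t),\bO_t\rangle\ge\frac{\|\bM_t\|_F}{\sqrt m}-\sqrt n\,e_t\ge\frac{\|\nabla f(\bX_t)\|_F}{\sqrt m}-c\,e_t.
\]
The descent lemma $f(\bY)\le f(\bX)+\langle\nabla f(\bX),\bY-\bX\rangle+\frac L2\|\bY-\bX\|_F^2$, applied to the step $\bX_{t+1}-\bX_t=-\eta_t(a\bO_t+\lambda_t\bX_t)$, now yields
\[
\Bigl(\frac a{\sqrt m}-\rho\Bigr)\eta_t\|\nabla f(\bX_t)\|_F
\le f(\bX_t)-f(\bX_{t+1})+ac\,\eta_te_t+\frac{Ld^2}2\,t^{-3/2}.
\]
Sum over $t\le T$ and take expectations. On the left, $\eta_t\ge T^{-3/4}$. On the right, $f(\bX_{T+1})\ge f^\star$, and $\eta_t\E e_t\le(\sigma+Ld)/t$ by Proposition~\ref{prop:track}. The bounds $\sum_{t\le T}1/t\le1+\ln T$ and $\sum_{t\ge1}t^{-3/2}\le3$ give~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
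The hypotheses imply~\eqref{eq:wd}, and the denominator in the corollary is positive and at most the one in~\eqref{eq:main}. Also $d\le d_\delta$, and $c\le c_\delta$ because $\sqrt n\ge1/\sqrt m$. Hence $\frac32Ld^2\le C_2$. Using $xy\le x^2+y^2/4$ twice,
\[
ac(\sigma+Ld)\le\frac aL\bigl(\sigma^2+L^2d^2\bigr)+\frac{aLc^2}2\le C_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:nesterov}]
Proposition~\ref{prop:align} applies to $\widetilde\bM_t$, so the step bound and Proposition~\ref{prop:track} still hold. From $\widetilde\bM_t-\nabla f(\bX_t)=\beta_{t+1}(\bM_t-\nabla f(\bX_t))+h_{t+1}\bZ_t$ we get $\E\|\widetilde\bM_t-\nabla f(\bX_t)\|_F\le(2\sigma+Ld)\,t^{-1/4}$. The rest of the proof of Theorem~\ref{thm:main} applies with $\widetilde\bM_t$ in place of $\bM_t$.
\end{proof}

\section{Limitations}

We work in the setting of Theorem~3.5 and Corollary~3.6 of~\cite{muoneq}: row normalization with $\varepsilon=0$, exact arithmetic, and the Taylor coefficients in~\eqref{eq:ns}. We do not treat the tuned coefficients of~\cite{jordan}, nor the separate results of~\cite{muoneq} on spectral sensitivity, whitening and two-sided normalization. The factor $1+\ln T$ remains. Since~\eqref{eq:main} holds even for $K=0$, a guarantee of this form does not explain the practical benefit of orthogonalization.

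\end{document}
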